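# Separating the rank from persistent noise in a nonadditive fixed effects model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantile-based nonadditive fixed effects model of Liu (2024), all coefficients are functions of one time-invariant rank, and the error is averaged out over a long panel. I ask whether the rank can be told apart from an error that is just as persistent. In the additive model it cannot, but I show that for most coefficient functions it can. Given the regressors, let the errors be symmetric and independent of the rank, with unknown distribution and unrestricted serial dependence. An analytic coefficient curve is then identified, for all such errors and all atomless conditional distributions of the rank, if and only if it has no translation or reflection symmetry. It is enough to observe as many periods as there are regressors. I also treat continuously differentiable curves and skewed stationary errors, and give a uniformly consistent fixed-$T$ estimator. The main tool is a factorization theorem for convolutions of measures on curves.

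## 1 Introduction

Liu (2024) studies the panel model

$$Y_{it}=X_{it}'\beta(U_i)+V_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1}$$

The rank $U_i\sim\mathrm{Unif}(0,1)$ may depend on the $K$ regressors, and $u\mapsto x^{*\prime}\beta(u)$ is increasing at one known point $x^*$. Liu estimates each individual's coefficients by time series least squares and sorts the estimates. This requires the errors to average out over time. At the usual time series rate, Liu's theory has $T$ growing faster than $n^6$.

Suppose instead that $T$ is fixed and the errors may have any serial dependence, including a permanent component. Persistence then no longer distinguishes $U_i$ from $V_{it}$. Is $\beta(\cdot)$ still identified?

For the standard fixed effects (FE) model the answer is no, because part of the intercept can be moved into the error. Model (1) offers another way to distinguish the two: the vector $\beta(U_i)$ lies on a curve in $\mathbb R^K$. The additive model, whose curve is a straight line, turns out to be one of a few exceptions.

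The paper has four contributions.

First, under symmetric errors, I determine exactly which analytic curves are identified (Theorem 1). The exceptions are curves that repeat themselves and curves with a center of symmetry. All others are identified with $T=K$, when every individual regression fits perfectly and leaves no residual. The error distribution may change arbitrarily with the regressors. It needs no moments, and its characteristic function may have zeros.

Second, I relax the two main restrictions in turn. Under an overlap condition, continuous differentiability can replace analyticity for convex curves and, when $K\ge3$, for generic curves (Theorem 2). With continuous regressors and rank invariance, stationarity can replace symmetry. The additive model is then the only polynomial specification that is not identified (Theorem 3).

Third, I prove an analogue of Euclid's lemma for measures on analytic curves (Theorem 4). Apart from periodic curves, the convolution of two such measures determines both factors up to translation and scaling.

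Finally, I give an estimator of $\beta(\cdot)$ that is uniformly consistent as $n\to\infty$ with $T$ fixed (Theorem 5).

These results assume that the error is independent of the rank given the regressors. Liu's long-panel analysis does not need that assumption.

**Literature.** Fixed-$T$ results on coefficient distributions usually learn the error distribution first, in the tradition of Kotlarski (1967). Arellano and Bonhomme (2012) use individual regression residuals and a moving average structure with independent shocks. Evdokimov (2010) allows a nonparametric function of a scalar effect, but restricts serial dependence and uses individuals whose regressors do not change.

The closest panel result is that of Botosaru and Powell (2026), who also leave serial dependence unrestricted. Their errors are independent of the regressors and have a nonvanishing characteristic function. Their regressors must vary enough to reveal that function, with nearly singular designs when $T=K$. This first step is unavailable if the error distribution varies freely with the regressors, or if everyone has the same regressor history. Theorem 1 covers both cases. They allow multidimensional coefficients and skewed errors, so neither set of assumptions contains the other.

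When $T=K=2$, the problem is a nonparametric errors-in-variables regression without side information. Schennach and Hu (2013) identify such regressions when the two errors are mutually independent. Gassiat, Le Corff and Lehéricy (2022) deconvolve general multivariate signals, and Capitao-Miniconi, Gassiat and Lehéricy (2023) recover their supports, when the noise splits into two independent blocks. I require no independence among the components of the noise.

The idea of removing symmetric noise through the phase of the characteristic function is taken from Delaigle and Hall (2016). They treat a scalar signal that is assumed to have no symmetric component. Nghiem, Byrd and Potgieter (2020) apply the idea to linear errors-in-variables regression. Hayes (1982) shows that a finite multidimensional array without symmetric factors is determined by its phase, using unique factorization of polynomials. Theorem 4 supplies the factorization property needed for continuous distributions on curves.

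**Paper structure and notation.** Section 2 contains the identification results, Section 3 the estimator, and Section 4 some examples. Section 5 concludes, and proofs are in the appendices. A prime denotes transposition and a dot differentiation. For a measure $m$, $\varphi_m$ is its Fourier transform and $\check m$ is its image under $b\mapsto-b$. The point mass at $v$ is $\delta_v$, and $e_1=(1,0,\dots,0)'$. I drop the index $i$ where possible.

## 2 Model and Identification

Stack (1) as $Y=X\beta(U)+V$, where $X$ is $T\times K$ and $K\ge2$. A *structure* consists of $\beta(\cdot)$ and the joint distribution of $(X,U,V)$. It is *identified* under a list of assumptions if no other structure satisfying them generates the same distribution of $(Y,X)$.

### 2.1 Model interpretation

The error may follow a random walk, have stochastic volatility, or contain persistent measurement error. It may also contain a second layer of permanent heterogeneity:

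$$Y_{it}=X_{it}'\{\beta(U_i)+\eta_i\}+\varepsilon_{it},\qquad V_{it}=X_{it}'\eta_i+\varepsilon_{it}. \tag{2}$$

Liu absorbs a time-invariant error component into the intercept function, which is possible when that component is a function of $U_i$. In (2) it need not be. Individual least squares then converges to $\beta(U_i)+\eta_i$, so even a long panel does not reveal the rank.

Some restriction on the error beyond independence is necessary. Let $X$, $U$ and $\tilde U$ be independent, and let $\beta(U)$ and $\tilde\beta(\tilde U)$ have the same mean $\bar b$. If $Y=X\{\beta(U)+\tilde\beta(\tilde U)-\bar b\}$, either function can serve as the coefficient function. I consider two restrictions, symmetry and stationarity. Neither limits how persistent the error is.

### 2.2 Formal assumptions and results

**Assumption 1** (Sampling). The pairs $(Y_i,X_i)$ are iid, and $X_i$ has rank $K$ almost surely.

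**Assumption 2** (Rank variable). $U\sim\mathrm{Unif}(0,1)$, and its conditional distribution given $X$ is almost surely atomless.

**Assumption 3** (Monotonicity and continuity). The function $\beta$ is continuous on $[0,1]$, and $g(u)=x^{*\prime}\beta(u)$ is strictly increasing for a known $x^*$.

**Assumption 4** (Independence). $V$ and $U$ are independent given $X$.

**Assumption 5** (Symmetry). The vectors $V$ and $-V$ have the same conditional distribution given $X$.

Write $I=[a_0,a_1]=[g(0),g(1)]$ and $\ell=a_1-a_0$. The function

$$\gamma=\beta\circ g^{-1}:I\to\mathbb R^K$$

gives the coefficients of an individual whose noiseless outcome at $x^*$ is $a\in I$. Its range $\Gamma=\beta([0,1])$ is the *coefficient curve*.

**Assumption 6** (Analytic curve). The function $\gamma$ extends to a real-analytic function on an open interval containing $I$.

Say that $\gamma$ *repeats* if, for some $p\in(0,\ell]$,

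$$\dot\gamma(a+p)=\dot\gamma(a)\quad\text{for all $a$ near $a_0$.}$$

Say that $\gamma$ *has a center* if, for some $a_c\in(a_0,a_1)$,

$$\dot\gamma(a_c+r)=\dot\gamma(a_c-r)\quad\text{for all $r$ near $0$.}$$

A straight line has both properties.

**Theorem 1** (Identification under symmetry).

*(a) If $\gamma$ neither repeats nor has a center, the structure is identified under Assumptions 1–6.*

*(b) Conversely, let $\beta$ satisfy Assumptions 3 and 6, with $g$ continuously differentiable and $\dot g>0$. Suppose $\gamma$ repeats or has a center. Take any $T\ge K$ and any distribution of $X$ with infinite support that satisfies Assumption 1. Then there are two observationally equivalent structures satisfying Assumptions 1–6, exactly one of which has coefficient function $\beta$.*

The condition in part (a) is imposed only on the true curve. A competing curve may be any analytic curve, including a straight line. The conditions on the curve in the next two theorems are one-sided in the same way.

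The next result drops analyticity when every rank is possible at every regressor history.

**Assumption 7** (Differentiability and overlap). The function $\gamma$ is continuously differentiable on $I$. The conditional distribution of $U$ given $X$ has support $[0,1]$ almost surely.

**Theorem 2** (Identification without analyticity). *Suppose that*

$$\dot\gamma(a_0)\ne\dot\gamma(a_1),\qquad \beta(u_1)+\beta(u_2)\ne\beta(0)+\beta(1)\ \text{ for all }u_1,u_2\in(0,1). \tag{3}$$

*Then the structure is identified under Assumptions 1–5 and 7. Condition (3) holds whenever some linear combination $w'\gamma$ is convex and not affine. If $K\ge3$, it holds on a $C^1$-open and dense set of curves over $I$.*

To allow skewed errors, I replace Assumption 5 by the following.

**Assumption 8** (Stationarity). $T\ge3$, and:

1. $\mathrm E[V_t\mid X]=0$, and the conditional distribution of $(V_t,V_{t+1})$ given $X$ does not depend on $t$.
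2. $X_t=(1,Z_t')'$, and $(Z_1,Z_2,Z_3)$ has a Lebesgue density.
3. Almost surely, $X_t'\dot\gamma(a)>0$ for all $t$ and all $a\in I$.

The last part is rank invariance at the observed regressor values. Call $\Gamma$ *cyclic* if it lies in the range of a real-analytic $b:\mathbb R\to\mathbb R^K$ with $b(s+c)=b(s)+ce_1$ for some $c>0$. Along such a curve the slopes move periodically as the intercept grows.

**Theorem 3** (Identification under stationarity). *If $\Gamma$ is not cyclic, the structure is identified under Assumptions 1–4, 6 and 8. A curve $\Gamma$ with a polynomial parametrization is cyclic if and only if all slopes are constant. In that case $\beta$ fails to be identified for some error distribution.*

### 2.3 Parameter interpretation

As in Liu (2024), $\beta(\tau)$ is the effect of the regressors at rank $\tau$, holding the error fixed. In model (2), individuals of the same rank can have different effects. If $\eta_i$ is symmetric given $(X_i,U_i)$, those effects are distributed symmetrically around $\beta(\tau)$.

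The theorems identify the whole structure. This includes the distribution of $U$ given $X$, which describes selection, and the joint distribution of the errors given $X$.

### 2.4 Connection to deconvolution

Let $\mu_x$ be the distribution of $\beta(U)$ given $X=x$. Let $\tilde\mu_x$ be its counterpart in an observationally equivalent structure. Under Assumptions 4 and 5, the individual least squares estimate $\hat B=(X'X)^{-1}X'Y$ has conditional characteristic function

$$\psi_x=\varphi_{\mu_x}\phi_x=\varphi_{\tilde\mu_x}\tilde\phi_x,$$

where $\phi_x$ and $\tilde\phi_x$ are real, and are positive near zero. Hence $\varphi_{\mu_x}\overline{\varphi_{\tilde\mu_x}}$ is real near zero. It is analytic because both measures have compact support, so it is real everywhere. Equivalently,

$$\mu_x*\check{\tilde\mu}_x=\check\mu_x*\tilde\mu_x. \tag{4}$$

Taking means in (4) shows that $\mu_x$ and $\tilde\mu_x$ have the same mean. The error has disappeared, and (4) is an equation among four measures on curves.

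Choose linear coordinates $(a,y)\in\mathbb R\times\mathbb R^{K-1}$ with $a=x^{*\prime}b$, and call $a$ the *abscissa*. I use the following terms.

- A *complete curve* is the graph of a real-analytic function $y=h(a)$ on an open interval, with no analytic extension to a larger interval.
- A *period* of a complete curve $C$ is a vector $v$ with positive abscissa such that $C+v=C$.
- A *curve measure* is a nonzero, finite, atomless signed measure $m$ with compact support in a complete curve $C(m)$.
- The *width* of $m$ is the difference between the largest and smallest abscissas in its support.

The support of a curve measure has no isolated points, so $C(m)$ is unique by the identity theorem.

**Theorem 4** (Factorization). *Let $m_1,m_2,n_1,n_2$ be curve measures with*

$$m_1*n_2=m_2*n_1.$$

*Let $p$ be the infimum of the abscissas of the common periods of $C(m_1)$ and $C(m_2)$, with $p=\infty$ if there are none. Suppose $m_1$ and $m_2$ have width less than $p$. Then at least one of the following holds:*

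*(i) $m_2$ is a multiple of a translate of $m_1$.*

*(ii) $n_1=\sum_{j=1}^Jc_j\,\delta_{v_j}*m_1$ for finitely many vectors $v_j$ with $C(m_1)+v_j=C(n_1)$. If $p=\infty$, then $J=1$.*

The geometry is simplest for two planar arcs that start in different directions. Their sum has a corner whose edges are the arcs themselves, and a point near the corner can be written as a sum in only one way. The proof extends this observation to tangent arcs and signed measures, and then subtracts the matching parts.

## 3 Estimation

### 3.1 Estimator

I work in the setting of Theorem 2, with a compact parameter space.

**Assumption 9** (Parameter space). The function $\beta$ belongs to a known compact set $\mathcal B\subset C^1([0,1],\mathbb R^K)$ whose elements satisfy $x^{*\prime}\dot b>0$ on $[0,1]$. For a known $M$, the conditional density of $U$ given $X$ belongs to the set $\mathcal F$ of densities on $[0,1]$ with values in $[1/M,M]$.

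Let $m_{b,f}$ be the distribution of $b(W)$ when $W$ has density $f$. Let $d_W$ be the Wasserstein distance of order one. The estimator has four steps.

**Step 1.** Compute $\hat B_i=(X_i'X_i)^{-1}X_i'Y_i$ for each individual.

**Step 2.** Find the set $N_i$ of the $k_n$ other individuals whose regressor histories are nearest to $X_i$. To break ties, append an independent uniform coordinate to each history.

**Step 3.** Choose $(\hat b_i,\hat f_i)\in\mathcal B\times\mathcal F$ to minimize

$$\int_{\|s\|\le1}\Bigl|\frac1{k_n}\sum_{j\in N_i}\int_0^1\sin\bigl(s'\{\hat B_j-b(u)\}\bigr)f(u)\,du\Bigr|\,ds .$$

**Step 4.** Pool the fitted distributions as $\hat\mu=n^{-1}\sum_i m_{\hat b_i,\hat f_i}$. Let $\hat\beta$ minimize $d_W(m_{b,1},\hat\mu)$ over $b\in\mathcal B$.

Step 4 plays the role of Liu's sorting step, but it is applied to the fitted distribution. Neither the individual ranks nor the error distribution is estimated.

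### 3.2 Uniform consistency

**Theorem 5** (Uniform consistency). *Suppose Assumptions 1–5 and 9 and condition (3) hold. Fix $T\ge K$, and let $n\to\infty$ with $k_n\to\infty$ and $k_n/n\to0$. Then*

$$\sup_{\tau\in[0,1]}\|\hat\beta(\tau)-\beta(\tau)\|=o_p(1).$$

The conditional distributions of $U$ and $V$ need not be continuous in the regressors.

## 4 Illustration

Liu's simulation design has $\beta(u)=(u,u^2)'$ and $x^*=(1,4.5)'$. The intercept is a strictly concave function of $g(u)=u+4.5u^2$, so $\gamma$ neither repeats nor has a center. By Theorem 1, two periods identify $\beta$. This remains true if the iid normal errors are replaced by a symmetric random walk, or by correlated Cauchy errors whose scale depends on the regressors.

Next, suppose everyone is untreated in period 1 and treated in period 2:

$$Y_{i1}=\alpha_i+V_{i1},\qquad Y_{i2}=\alpha_i+h(\alpha_i)+V_{i2},\qquad \alpha_i=g(U_i).$$

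A regression of the gain on the baseline outcome confounds $h$ with regression to the mean. If $h$ is analytic and strictly convex or concave, Theorem 1 identifies $h$, the distribution of $\alpha_i$, and the joint distribution of the two errors.

The three identification theorems cover different curves. The function $h(a)=a^3$ on $[-1,2]$ has a center, so some selection rule defeats identification under symmetry. It satisfies (3), however, so overlap restores identification. The location-scale model $\beta(u)=b_0+b_1q(u)$ has a straight curve and is not covered by Theorem 1(a) or Theorem 2. Theorem 3 covers it whenever $b_1$ has a nonzero slope component.

## 5 Conclusion

A scalar rank restricts the coefficients to a curve, and that restriction can do the work usually done by assumptions on serial dependence. With symmetric errors, the only analytic curves for which it fails are those with a translation or reflection symmetry. With stationary errors, the additive model is the only polynomial exception. I have not derived a convergence rate or a method of inference. A complete classification of curves that are only continuously differentiable also remains open.

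## Appendix A. Main Proofs

I use the Titchmarsh–Lions theorem of supports (Hörmander, 1990, Theorem 4.3.3). For nonzero signed measures $m,n$ with compact support,

$$\operatorname{conv}\operatorname{supp}(m*n)=\operatorname{conv}\operatorname{supp}m+\operatorname{conv}\operatorname{supp}n. \tag{A.1}$$

In particular $m*n\ne0$, and the faces of least abscissa of the convex hulls add.

For a measure on a graph, this face is a single point, which I call the *tip*. If four such measures satisfy $m_1*n_2=m_2*n_1$, the tips on the two sides have the same sum. The equation therefore still holds after each measure is translated to put its tip at the origin. "Near the origin" then means on $\{a<\epsilon\}$ for some $\epsilon>0$.

To prove identification, it suffices to show that $\mu_x=\tilde\mu_x$ for almost every $x$. Indeed, the marginal distribution $\mu$ of $B=\beta(U)$ has support $\Gamma$, and $g$ is the quantile function of $x^{*\prime}B$. These determine $\beta$, and then $\mu_x$ determines the conditional distribution of $U=g^{-1}(x^{*\prime}B)$. The conditional characteristic function of $V$ follows by division on the set where the analytic function $s\mapsto\varphi_{\mu_x}(x's)$ is nonzero. That set is dense.

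### Proof of Theorem 1

**Part (a).** Let $C$ and $\tilde C$ be the complete curves containing the true curve $\Gamma$ and a competing curve $\tilde\Gamma$. The abscissas of the translations preserving $C$ form a subgroup of $\mathbb R$. Since $\gamma$ does not repeat, this subgroup misses $(0,\ell]$. It is therefore either trivial, in which case set $p=\infty$, or has a least positive element $p>\ell$.

The curves $C$ and $-C$ have the same periods, and $\mu_x$ has width at most $\ell$. So Theorem 4 applies to (4), with $m_1=\mu_x$, $m_2=\check\mu_x$, $n_1=\tilde\mu_x$ and $n_2=\check{\tilde\mu}_x$.

Under conclusion (i), $\mu_x$ would be symmetric about a point $w$, so that $2w-C=C$. The abscissa $a_c$ of $w$ would lie midway between the extreme abscissas of the support, hence in $(a_0,a_1)$. Then $\gamma(a_c+r)+\gamma(a_c-r)=2w$ for small $r$, and $\gamma$ would have a center. Thus conclusion (ii) holds for almost every $x$.

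The set $N=\{v:C+v=\tilde C\}$ does not depend on $x$. The abscissas of its distinct elements differ by at least $p>\ell$. The arcs $\Gamma+v$, $v\in N$, are therefore uniformly separated, and their union is closed. By (ii), this union carries almost every $\tilde\mu_x$, so it contains $\tilde\Gamma$.

Since $\tilde\Gamma$ is connected, it lies in one arc $\Gamma+v_0$. Hence $\tilde\mu_x=\delta_{v_0}*\mu_x$. Equality of the means gives $v_0=0$.

**Part (b).** Any atomless distribution whose support is the part of a complete curve over a compact interval is the distribution of $\tilde\beta(\tilde U)$, for uniform $\tilde U$ and some $\tilde\beta$ satisfying Assumptions 3 and 6. To see this, take $\tilde g$ to be the quantile function of the abscissa. Below, $\varepsilon$ is a standard normal vector independent of all other variables.

Suppose $\gamma$ repeats, so $C$ has a period $v$ with abscissa at most $\ell$. Let $U$, $X$ and a fair random sign $\xi$ be independent. Set $V=\xi Xv/2+\varepsilon$. The same outcomes are generated by

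$$\tilde B=B+\xi v/2,\qquad \tilde V=\varepsilon.$$

The support of $\tilde B$ is a connected arc of $C+v/2$ over an interval longer than $I$. Both structures satisfy the assumptions, and their coefficient functions differ.

Suppose instead that $\gamma$ has a center $a_c$. Let $\rho_r$ be the distribution of $\gamma(A)$ for $A$ uniform on $[a_c-r,a_c+r]\subset I$. It is symmetric about $\gamma(a_c)$. The density of $g(U)$ is bounded away from zero on $I$, so $\mu\ge2\pi\rho_r$ for all small $\pi>0$. Since $X$ has infinite support, some event $E$ determined by $X$ has such a probability $\pi$.

Off $E$, draw $B$ from $(\mu-\pi\rho_r)/(1-\pi)$ and set $V=\varepsilon$. On $E$, draw $B\sim\rho_r$ and $W\sim\rho_{r/2}$ independently, and set

$$V=X\{W-\gamma(a_c)\}+\varepsilon.$$

Then $B\sim\mu$, so the coefficient function is $\beta$. Exchanging the roles of $B$ and $W$ on $E$ leaves $Y$ unchanged and preserves Assumptions 4 and 5. The new coefficient vector is conditionally atomless, with marginal distribution $\mu-\pi\rho_r+\pi\rho_{r/2}$. This distribution has support $\Gamma$ and differs from $\mu$. ∎

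### Proof of Theorem 2

Identification follows from (4) and Lemma B.2.

For the other claims, write $\Gamma$, after a translation, as the graph of $h:[0,\ell]\to\mathbb R^{K-1}$. Define

$$e(r)=\frac{h(r)+h(\ell-r)-h(0)-h(\ell)}{r(\ell-r)}.$$

This extends continuously to $[0,\ell]$, with value $\{\dot h(0)-\dot h(\ell)\}/\ell$ at both ends. Condition (3) says exactly that $e$ has no zero.

A convex function that is not affine lies strictly below its end-to-end chord at every interior point, and its end derivatives differ. So if a linear combination of the components of $h$ is convex and not affine, the same combination of $e$ is negative throughout.

The map $h\mapsto e$ is continuous from $C^1$ to the uniform norm, which gives openness. Adding $r(\ell-r)w$ to $h(r)$ adds $2w$ to $e$. When $K\ge3$, the range of $e$ is Lebesgue null in $\mathbb R^{K-1}$, because $e$ is $C^1$ on $(0,\ell)$. Thus the perturbed curve satisfies (3) for almost every $w$, which gives density. ∎

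### Proof of Theorem 3

Condition on $X=x$. For $t=1,2$, let $m_t$ and $n_t$ be the images of $\mu_x$ and $\tilde\mu_x$ under $b\mapsto(x_t'b,x_{t+1}'b)$. By Assumptions 2, 6 and 8(3), these are curve measures in the plane, with the first coordinate as abscissa.

By stationarity, $\varphi_{m_t}\phi=\varphi_{n_t}\tilde\phi$, with error characteristic functions $\phi,\tilde\phi$ that do not depend on $t$. Dividing near zero and using analyticity gives

$$m_1*n_2=m_2*n_1.$$

The complete curve $C_t=C(m_t)$ depends only on $\Gamma$ and $(x_t,x_{t+1})$.

**No common period.** I claim that, for almost every $(z_1,z_2)$, the curves $C_1$ and $C_2$ have a common period only for $z_3$ in a null set.

If $\Gamma$ is straight, its direction $d$ is not parallel to $e_1$, since $\Gamma$ is not cyclic. A common period then requires $(x_2'd)^2=(x_1'd)(x_3'd)$. This confines $z_3$ to a hyperplane.

Otherwise $\Gamma$ has linearly independent chords $d_1,d_2$. The determinant of $(x_t'd_j)_{t,j\le2}$ is a nonzero polynomial in $(z_1,z_2)$. So for almost every $(z_1,z_2)$, the curve $C_1$ is not a line and has at most countably many periods.

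Fix one such period $(c,y)$. Parametrize $\Gamma$ as $b(s)$ with $x_2'b(s)=s$. If $(c,y)$ is also a period of $C_2$, then $x_3'b$ extends to an analytic function $f$ on $\mathbb R$ with $f(s+c)=f(s)+y$. The values of $z_3$ for which such an extension exists form an affine subspace, possibly empty.

If this subspace were all of $\mathbb R^{K-1}$, then $b$ would extend analytically with $b(s+c)=b(s)+ye_1$. The identity $x_2'b(s)=s$ would give $y=c$, making $\Gamma$ cyclic. So the subspace is null, and the claim follows by a countable union.

**Identification.** Take $x$ with no common period, and apply Theorem 4 with $p=\infty$.

Under conclusion (i), $x_1'B$ and $x_2'B$ would have the same distribution up to a shift. Each is an increasing function of the other, so they would differ by a constant. Then $C_1$ would be a line and $C_2$ a parallel line, contrary to the choice of $x$.

Hence $n_1$ is a translate of $m_1$. The errors have mean zero, so $n_1=m_1$. It follows that $\phi=\tilde\phi$ near zero. By stationarity and analyticity, $x_t'B$ and $x_t'\tilde B$ then have the same conditional distribution for every $t$.

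Let $Q_x$ and $\tilde Q_x$ be the conditional quantile functions of the ranks. Equating quantiles gives

$$x_t'\beta(Q_x(q))=x_t'\tilde\beta(\tilde Q_x(q)),\qquad q\in(0,1),\quad t=1,\dots,T.$$

Since $x$ has rank $K$, this implies $\mu_x=\tilde\mu_x$. Conditioning on $(Z_1,Z_2)$ and using the claim shows that $\mu_X=\tilde\mu_X$ almost surely.

**Polynomial curves.** Suppose $\Gamma$ has a polynomial parametrization, is cyclic through $b(\cdot)$, and has a nonconstant $k$th coordinate for some $k\ge2$. Some nonzero polynomial $P$ in the first and $k$th coordinates vanishes on $\Gamma$. The analytic function $P(b_1(s),b_k(s))$ has uncountably many zeros, so it vanishes identically.

Thus $P(w_1+jc,w_k)=0$ for all $w\in\Gamma$ and all integers $j$. So $P(\cdot,w_k)\equiv0$ for infinitely many $w_k$, which forces $P=0$, a contradiction.

Conversely, constant slopes clearly give a cyclic curve. The first construction in the proof of Theorem 1(b), with $v$ a small multiple of $e_1$, has stationary errors and shows that identification fails. ∎

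### Proof of Theorem 4

Move all four tips to the origin. Widths are positive, so $p>0$. Hence $C(m_1)$ and $C(m_2)$ are not parallel lines, and Lemma B.1 applies.

**Case 1: $m_1$ and $m_2$ are not proportional near the origin.** By Lemma B.1, there is $c\ne0$ such that $n_j=cm_j$ near the origin for $j=1,2$. Hence $C(n_j)=C(m_j)$. The remainders $r_j=n_j-cm_j$ satisfy

$$m_1*r_2=m_2*r_1.$$

If $r_1=0$, conclusion (ii) holds with $J=1$.

Otherwise, by (A.1), both remainders are curve measures, and they have the same tip $v$. Its abscissa is positive. Translate both remainders by $-v$ and apply Lemma B.1 again. Each translated remainder is proportional to the corresponding $m_j$ near the origin, so $C(m_j)-v=C(m_j)$ for $j=1,2$. Thus $v$ is a common period, which is impossible if $p=\infty$.

If $p<\infty$, the abscissa of $v$ is at least $p$, while $m_1$ is carried by $\{a<p\}$. So $r_1$ is the restriction of $n_1$ to $\{a\ge p\}$, and its width is smaller than that of $n_1$ by at least $p$. Repeat the argument with $r_1,r_2$ in place of $n_1,n_2$. The process stops after finitely many steps and gives (ii).

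**Case 2: $m_2=cm_1$ near the origin.** Then $C(m_2)=C(m_1)$. Put $m_2^\circ=m_2-cm_1$ and $n_2^\circ=n_2-cn_1$, so that

$$m_1*n_2^\circ=m_2^\circ*n_1.$$

If $m_2^\circ=0$, conclusion (i) holds.

Otherwise $m_2^\circ$ is a curve measure on $C(m_1)$, and its tip $v$ has abscissa in $(0,p)$. By (A.1), $n_2^\circ$ is nonzero and vanishes near the origin. Hence $C(n_2)=C(n_1)$, and $n_2^\circ$ is also a curve measure.

Since $v$ is not a period of $C(m_1)$, the measure $\delta_{-v}*m_2^\circ$ is not proportional to $m_1$ near the origin. Case 1 therefore applies to the new equation, with the same $p$, and gives (ii). ∎

### Proof of Theorem 5

The set $\mathcal F$ is compact and metrizable in the weak-$*$ topology of $L^\infty[0,1]$. The map $(b,f)\mapsto m_{b,f}$ is continuous in $d_W$, so its range $\mathcal P$ is compact. The criteria in Steps 3 and 4 are continuous, so measurable minimizers exist. The set $\mathcal P$ contains almost every $\mu_x$ and lies in the class $\mathcal M$ of Lemma B.2.

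Define

$$q_x(m)=\int_{\|s\|\le1}\bigl|\operatorname{Im}\{\psi_x(s)\overline{\varphi_m(s)}\}\bigr|\,ds.$$

Then $q_x(\mu_x)=0$. Conversely, if $q_x(m)=0$ for some $m\in\mathcal P$, then $\varphi_{\mu_x}\overline{\varphi_m}$ is real near zero. So (4) holds with $m$ in place of $\tilde\mu_x$, and Lemma B.2 gives $m=\mu_x$. By compactness, for every $\epsilon>0$ and almost every $x$,

$$\kappa_\epsilon(x)=\inf\{q_x(m):m\in\mathcal P,\ d_W(m,\mu_x)\ge\epsilon\}>0.$$

The criterion in Step 3 is $q_{X_i}(m_{b,f})$ with $\psi_{X_i}(s)$ replaced by $\hat\psi_i(s)=k_n^{-1}\sum_{j\in N_i}\exp(\mathrm i s'\hat B_j)$. The two criteria differ by at most

$$D_i=\int_{\|s\|\le1}|\hat\psi_i(s)-\psi_{X_i}(s)|\,ds.$$

When $k_n\to\infty$ and $k_n/n\to0$, nearest neighbor regression of a bounded response is consistent in mean absolute error for every joint distribution (Stone, 1977). Applying this at each $s$ and using dominated convergence gives $\mathrm E D_i\to0$.

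The minimizer $\hat m_i=m_{\hat b_i,\hat f_i}$ satisfies $q_{X_i}(\hat m_i)\le2D_i$. Therefore

$$\Pr\{d_W(\hat m_i,\mu_{X_i})\ge\epsilon\}\le\Pr\{2D_i\ge\kappa_\epsilon(X_i)\}\to0,$$

and the bound is the same for every $i$. Since $d_W$ is convex and is bounded on $\mathcal P$, it follows that $d_W(\hat\mu,n^{-1}\sum_i\mu_{X_i})=o_p(1)$.

By the law of large numbers, $n^{-1}\sum_i\mu_{X_i}$ converges weakly to $\mu=m_{\beta,1}$ almost surely. All supports lie in one compact set, so the convergence also holds in $d_W$. Step 4 then gives

$$d_W(m_{\hat\beta,1},\mu)\le2d_W(\hat\mu,\mu)=o_p(1).$$

The map $b\mapsto m_{b,1}$ is continuous and one-to-one on the compact set $\mathcal B$. Its inverse is therefore continuous, which proves the theorem. ∎

## Appendix B. Additional proofs

Lemma B.1 is the local version of Theorem 4.

**Lemma B.1.** *Let $m_1,\dots,m_4$ be curve measures with tips at the origin, not all carried by one line, such that $m_1*m_2=m_3*m_4$. After possibly exchanging $m_3$ and $m_4$, there is $c\ne0$ such that $m_3=cm_1$ and $m_2=cm_4$ near the origin.*

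*Proof.* Let $C(m_j)$ be the graph of $h_j$, and let $\lambda_j$ be the image of $m_j$ on the abscissa axis.

**Reduction to the plane.** Choose $w\in\mathbb R^{K-1}$ so that $w'h_j\not\equiv w'h_k$ whenever $h_j\not\equiv h_k$, and so that $w'h_j$ is nonlinear whenever $h_j$ is. This excludes only finitely many proper subspaces. The projection $(a,y)\mapsto(a,w'y)$ commutes with convolution and is one-to-one on each graph. The conclusion for the projected measures implies the conclusion for the original ones. So assume the $h_j$ are real-valued.

By analyticity, there is $\epsilon>0$ with the following properties.

- On $(0,\epsilon]$, each $h_j-h_k$ and each $\ddot h_j$ either vanishes identically or has no zero.
- If $\dot h_j(0)>\dot h_k(0)$, then $\dot h_j(s)>\dot h_k(t)$ for all $s,t\in[0,\epsilon]$.
- If $\lambda_j$ and $\lambda_k$ are proportional near $0$, they are proportional on $[0,\epsilon)$.

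Relabel within each pair so that $h_1\ge h_2$ and $h_3\ge h_4$ on $[0,\epsilon]$. Define

$$S_j=\operatorname{supp}\lambda_j\cap(0,\epsilon),\qquad \Sigma=\operatorname{supp}(m_1*m_2)\cap\{0<a<\epsilon\}.$$

Each $S_j$ accumulates at $0$, because $\lambda_j$ is atomless. On $\Delta=\{(s,t):s,t\ge0,\ s+t<\epsilon\}$, define

$$\Phi(s,t)=\bigl(s+t,\ h_1(s)+h_2(t)\bigr).$$

This is a proper map into $\{a<\epsilon\}$. On that set, $m_1*m_2$ is the image of $\lambda_1\otimes\lambda_2$ under $\Phi$.

**Four types.** The pair $(h_1,h_2)$ is of exactly one of the following types:

- *separated*: $\dot h_1(s)>\dot h_2(t)$ for all $s,t\in(0,\epsilon)$;
- *convex*: $\dot h_1(0)=\dot h_2(0)$, and both functions are strictly convex;
- *concave*: $\dot h_1(0)=\dot h_2(0)$, and both are strictly concave;
- *flat*: both are the same linear function.

For a separated pair, $s\mapsto h_1(s)+h_2(a-s)$ is strictly increasing on $[0,a]$, so $\Phi$ is one-to-one. Thus $\Sigma$ lies between the graphs of $h_2$ and $h_1$. It contains their points over $S_2$ and $S_1$, respectively.

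For a convex pair, the same function is strictly convex. Thus $\Sigma$ lies strictly above the common tangent at the origin, and on or below the graph of $h_1$. For $a\in(0,\epsilon)$, the only preimage of $(a,h_1(a))$ is $(a,0)$, together with $(0,a)$ if $h_1=h_2$. Also, $\Phi$ is one-to-one near $(a,0)$, since $\dot h_1(a)>\dot h_2(0)$.

By properness, if $h_1\ne h_2$, every signed measure $\omega$ on $\Delta$ therefore satisfies

$$\text{the image of $\omega$ vanishes near }(a,h_1(a))\iff\omega\text{ vanishes near }(a,0). \tag{B.1}$$

So in this case $\Sigma$ meets the graph of $h_1$ exactly over $S_1$.

If $h_1=h_2$, then (B.1) holds with $\omega$ on the right replaced by the sum of $\omega$ and its image under $(s,t)\mapsto(t,s)$. The relevant sum is $\lambda_1\otimes\lambda_2+\lambda_2\otimes\lambda_1$. If $\lambda_1$ and $\lambda_2$ are proportional on $[0,\epsilon)$, it is a nonzero multiple of $\lambda_1\otimes\lambda_1$. Otherwise they are linearly independent on every $[0,\delta)$, and the sum vanishes on $J\times[0,\delta)$ only if both vanish on $J$. Either way, $\Sigma$ meets the graph of $h_1$ exactly over $S_1\cup S_2$.

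Concave pairs are described by changing the sign of $y$.

**Both pairs have the same type.** The set $\Sigma$ is common to both pairs. It lies in a line through the origin only for a flat pair. So if one pair is flat, both are, and (A.1) puts all four measures on one line. This is excluded.

For a convex or concave pair, $y/a$ has a limit $k$ along $\Sigma$ as $a\downarrow0$. Moreover, $\Sigma$ lies strictly above or strictly below the line $y=ka$, respectively. A separated pair cannot behave in this way. If $\dot h_1(0)>\dot h_2(0)$, there is no limit. If both derivatives equal $k$, then $h_1(a)\ge ka\ge h_2(a)$, and $\Sigma$ meets both graphs.

Hence the two types agree. Changing the sign of $y$ and relabeling if necessary, assume both pairs are separated or both are convex.

**The curves agree.** The descriptions of $\Sigma$ give $h_1\le h_3$ on $S_1$ and $h_3\le h_1$ on $S_3$. Since $h_1-h_3$ has constant sign on $(0,\epsilon]$, it follows that $h_1=h_3$. For separated pairs, the lower boundary gives $h_2=h_4$ in the same way.

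For convex pairs, subtract the common tangent, so that every $h_j$ is positive and increasing on $(0,\epsilon]$. Suppose $h_2\ne h_4$. By symmetry between the two pairs, assume $h_4<h_2$. Then $h_4<h_3$, so $\Sigma$ meets the graph of $h_1=h_3$ exactly over $S_3$. Hence $S_1\subset S_3$.

For $\theta>0$, define

$$H_j(\theta)=\sup_{s\in S_j}\{\theta s-h_j(s)\}\ge0.$$

Restrict all four measures to $\{a<\epsilon\}$. By (A.1), the maxima of $\theta a-y$ over the supports of the two resulting convolutions are $H_1+H_2$ and $H_3+H_4$. These convolutions agree on $\{a<\epsilon\}$. At any support point with $a\ge\epsilon$,

$$\theta a-y\le2\theta\epsilon-\min_jh_j(\epsilon/2),$$

which is negative for small $\theta$. Therefore $H_1+H_2=H_3+H_4$ for small $\theta$. Since $H_1\le H_3$, this gives $H_4\le H_2$.

Take a small $s\in S_4$ and $\theta=\dot h_2(s)$. By convexity of $h_2$,

$$\theta s-h_4(s)\le H_4(\theta)\le H_2(\theta)\le\theta s-h_2(s).$$

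This contradicts $h_4<h_2$. So $h_2=h_4$.

**The measures agree.** Both convolutions are now images under the same map $\Phi$. So $\omega=\lambda_1\otimes\lambda_2-\lambda_3\otimes\lambda_4$, restricted to $\Delta$, has image zero. There are three cases.

If the pairs are separated, then $\omega=0$ on $[0,\epsilon/2)^2$. Two equal nonzero product measures have proportional factors, which is the conclusion.

If the pairs are convex and $h_1\ne h_2$, then (B.1) shows that $\omega$ vanishes near $(a,0)$ for every $a\in(0,\epsilon)$. Taking one $a\in S_1$ gives $\lambda_2=c\lambda_4$ on some $[0,\delta)$, with $c\ne0$. Then $(c\lambda_1-\lambda_3)\otimes\lambda_4$ vanishes near every such $(a,0)$. Since $0\in\operatorname{supp}\lambda_4$, it follows that $\lambda_3=c\lambda_1$ on $(0,\epsilon)$. Neither measure has an atom at $0$, so the conclusion holds.

If the pairs are convex and $h_1=h_2$, then $\Phi(s,t)$ determines the unordered pair $\{s,t\}$. Let $f$ be a bounded Borel function that vanishes outside $[0,\epsilon/2)$. Then $f(s)f(t)$ is a Borel function of $\Phi(s,t)$, so

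$$\lambda_1(f)\lambda_2(f)=\lambda_3(f)\lambda_4(f).$$

Each factor is a nonzero linear form in $f$. A vector space is not the union of two proper subspaces, so one of $\lambda_3,\lambda_4$ vanishes on the kernel of $\lambda_1$. After relabeling, $\lambda_3=c\lambda_1$ with $c\ne0$. Then $\lambda_1(f)(\lambda_2-c\lambda_4)(f)=0$ for all $f$, which forces $\lambda_2=c\lambda_4$ on $[0,\epsilon/2)$. ∎

Lemma B.2 is used for Theorems 2 and 5. Let $\mathcal M$ be the class of atomless probability measures whose support is the graph of a $C^1$ function on a compact interval.

**Lemma B.2.** *Let $\mu,\nu\in\mathcal M$, and suppose the support of $\mu$ satisfies (3). If $\mu*\check\nu=\check\mu*\nu$, then $\nu=\mu$.*

*Proof.* Let $m_1,m_2,n_1,n_2$ be the translates of $\mu,\check\mu,\nu,\check\nu$ with tips at the origin. Then $m_1*n_2=m_2*n_1$. Their supports are the graphs of functions $h_1,h_2$ on $[0,\ell]$ and $k_1,k_2$ on $[0,\tilde\ell]$, where $h_2(r)=h_1(\ell)-h_1(\ell-r)$. Condition (3) says that

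$$\dot h_1(0)\ne\dot h_2(0)=\dot h_1(\ell),\qquad h_1(r)\ne h_2(r)\ \text{ for }0<r<\ell.$$

**Tangents.** The measures are positive, so supports add under convolution. For small $a>0$,

$$\{h_1(s)+k_2(a-s):0\le s\le a\}=\{k_1(s)+h_2(a-s):0\le s\le a\}. \tag{B.2}$$

Divide by $a$ and let $a\downarrow0$. The segment joining $\dot h_1(0)$ to $\dot k_2(0)$ equals the segment joining $\dot k_1(0)$ to $\dot h_2(0)$. Since $\dot h_1(0)\ne\dot h_2(0)$,

$$\dot k_1(0)=\dot h_1(0),\qquad \dot k_2(0)=\dot h_2(0). \tag{B.3}$$

**Agreement near the origin.** Put $w=\dot h_1(0)-\dot h_2(0)$. For small $a$, the inner product of $w$ with either expression in (B.2) is strictly increasing in $s$. Comparing the maximizing points and the minimizing points gives $k_1(a)=h_1(a)$ and $k_2(a)=h_2(a)$.

The same monotonicity shows that $(s,t)\mapsto(s+t,h_1(s)+h_2(t))$ is one-to-one near the origin. So the two product measures agree there. Hence, for some $c>0$, $n_j=cm_j$ near the origin for $j=1,2$.

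**Agreement everywhere.** The remainders $r_j=n_j-cm_j$ satisfy $m_1*r_2=m_2*r_1$. Suppose $r_1\ne0$. By (A.1), the convex hulls of the supports of $r_1$ and $r_2$ have the same face of least abscissa. Call this abscissa $\bar a>0$.

Then $n_j=cm_j$ on $\{a<\bar a\}$. If $\bar a>\min(\ell,\tilde\ell)$, the supports of $n_1$ and $m_1$ would end at the same point before $\bar a$, and $r_1$ would vanish. So $\bar a\le\min(\ell,\tilde\ell)$, and $k_j=h_j$ on $[0,\bar a]$ by continuity. The face for $r_j$ is therefore the single point $(\bar a,h_j(\bar a))$. Hence $h_1(\bar a)=h_2(\bar a)$, which forces $\bar a=\ell$.

It follows that $\tilde\ell>\ell$, and that $r_j$ is the restriction of $n_j$ to $\{a\ge\ell\}$. These are positive measures whose supports are $C^1$ graphs with a common tip. The argument for (B.3), applied to $m_1*r_2=m_2*r_1$, gives $\dot k_1(\ell)=\dot h_1(0)$. But $k_1=h_1$ on $[0,\ell]$ gives $\dot k_1(\ell)=\dot h_1(\ell)$, contradicting (3).

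Thus $r_1=0$, and $\nu$ is a translate of $\mu$. The equation $\mu*\check\nu=\check\mu*\nu$ gives them the same mean, so $\nu=\mu$. ∎
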